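# Inexact Stochastic Block-Coordinate Descent with a Self-Correcting Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable metrics can speed up randomized block-coordinate descent (BCD) considerably. Yet the complexity bound of Lee and Wright for convex regularized problems has its best order when every metric is a multiple of the identity. We give a first-order rule for choosing the metrics in their framework and prove a stronger bound. The blockwise Lipschitz constants and the eigenvalue bounds disappear from the leading term. They are replaced by the curvature of the smooth part on the level set, measured only along directions that join points of this set. Up to a universal constant and an additive burn-in, the method therefore matches the bound for the best blockwise norms, Euclidean or not, without knowing them. On average it solves a constant number of inexact quadratic subproblems per iteration. We also obtain linear convergence under a condition weaker than quadratic growth, and show that on every strongly convex quadratic the leading term is optimal among all choices of metrics.

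## 1 Introduction

The subject of this paper is the problem
$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+\sum_{i=1}^N\psi_i(x_i), \tag{1}
$$
where $x$ is split into blocks $x_i\in\mathbb R^{n_i}$, the function $f$ is convex and differentiable, and each $\psi_i$ is closed, proper and convex. The solution set $\Omega$ is nonempty and the optimal value is $F^*$. Let $U_i$ embed the $i$th block into $\mathbb R^n$ and put $\nabla_if=U_i^\top\nabla f$. We assume that
$$
\|\nabla_if(x+U_ih)-\nabla_if(x)\|\le L_i\|h\|\qquad\text{for all }x,\ h,\ i. \tag{2}
$$
Here $\|\cdot\|$ is the Euclidean norm, and we write $\|h\|_H^2=h^\top Hh$.

Lee and Wright [1] study the following scheme. At iteration $k$, a block $i=i_k$ is drawn with probability $p_i>0$, independently of the past, and a matrix $H\succ0$ is chosen. With $g=\nabla_if(x^k)$, let
$$
\Delta(d):=g^\top d+\psi_i(x_i^k+d)-\psi_i(x_i^k),\qquad Q(d):=\Delta(d)+\tfrac12\|d\|_H^2. \tag{3}
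$$
For a fixed $\eta\in[0,1)$, one finds a direction $d$ with
$$
Q(d)\le(1-\eta)\min Q, \tag{4}
$$
and backtracks from $\alpha=1$ until
$$
F(x^k+\alpha U_id)\le F(x^k)+\gamma\alpha\Delta(d). \tag{5}
$$

For $x^0\in\operatorname{dom}F$, define
$$
X:=\{x:F(x)\le F(x^0)\},\quad R_0:=\sup_{x\in X}\operatorname{dist}(x,\Omega),\quad \omega:=\gamma(1-\eta),\quad \Lambda:=\max_i\frac{L_i}{p_i}.
$$
The main result of [1], its Theorem 1, assumes $R_0<\infty$ and $m_iI\preceq H\preceq M_iI$ on block $i$. It shows an initial phase of linear convergence, followed by a sublinear phase. The leading term of the resulting complexity for expected accuracy $\epsilon$ is
$$
\frac{2R_0^2}{\omega\epsilon}\max_i\frac{M_i}{\bar\alpha_ip_i}\ \ge\ \frac{\Lambda R_0^2}{\omega\epsilon}, \tag{6}
$$
where $\bar\alpha_i\le2m_i/L_i$ is the guaranteed step size. The order on the right is already attained by $H=L_iI$. So the theorem credits a variable metric with no gain, although the experiments in [1] show a large one. Better constants are available when a suitable norm or Hessian bound is supplied in advance [2, 3], or when Hessians can be evaluated and are sufficiently regular [4, 5].

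We replace $L_i\|h\|^2$ by the *directional curvature*
$$
c_i(h):=\sup\left\{\frac{(y^\top h)^2}{y^\top s}\ :\ x,\ x+U_is\in X,\ \ y=\nabla_if(x+U_is)-\nabla_if(x),\ \ y^\top s>0\right\}, \tag{7}
$$
with $\sup\emptyset=0$. Its square root is a seminorm, in general not a Euclidean one. It satisfies $c_i(h)\le L_i\|h\|^2$, and the same holds for every other norm with the corresponding Lipschitz constant. If $f\in C^2$, then $c_i(h)\le\sup_{x\in X}h^\top\nabla^2_{ii}f(x)h$.

Our results concern one explicit rule for choosing $H$, which uses neither $L_i$ nor $c_i$. In the following summary we omit a small damping term.

1. Under the problem assumptions and the inexactness condition of [1], the rule achieves a bound whose leading term is never worse than a universal multiple of (6), and in which $L_i\|h\|^2$ may be replaced by $n_ic_i(h)$. The gain over (6) is unbounded.
2. If $X$ is bounded and the subproblem solver returns a dual certificate for (4), the factor $n_i$ disappears as well. The leading term becomes
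$$
O\left(\frac1{\omega\epsilon}\sup_{x\in X}\sum_i\frac{c_i(x_i-x_i^0)}{p_i}\right).
$$
The $L_i$ then enter only through a logarithm in an additive burn-in, and the dependence on $F(x^0)-F^*$ in the initial phase remains logarithmic. This is our main result.
3. The bounds localize to smaller level sets. This gives complexity polylogarithmic in $1/\epsilon$ on some problems without quadratic growth.
4. On every strongly convex quadratic, no choice of metrics improves the leading term in item 2 by more than a constant factor, for the worst starting point and a fixed reduction of the gap.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats special cases and the lower bound. Sections 5 and 6 discuss related work and implementation, and Section 7 concludes.

## 2 Proposed Algorithm

A *certificate* for the subproblem (3) is a pair $(v,e)\in\mathbb R^{n_i}\times[0,\infty)$ with $\Delta(h)\ge v^\top h-e$ for all $h$. It implies $\min Q\ge-e-\frac12\|v\|_{H^{-1}}^2$, so (4) follows from
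$$
Q(d)\le-(1-\eta)\left(e+\tfrac12\|v\|_{H^{-1}}^2\right). \tag{8}
$$
This is the duality-gap test of Bonettini et al. [6].

If $d^*$ minimizes $Q$, then $-Hd^*\in\partial\Delta(d^*)$. Hence $v^*=-Hd^*$ and $e^*=(v^*)^\top d^*-\Delta(d^*)$ form a certificate, and $\min Q=-e^*-\frac12\|v^*\|_{H^{-1}}^2$. Thus every $d$ satisfying (4) satisfies (8) with $(v^*,e^*)$.

We call the solver *certified* if it returns, along with $d$, the vector $v$ of some certificate satisfying (8). Exact solvers are certified, and so is every solver when $\psi_i=0$, with $v=g$. For an uncertified solver we set $v=-Hd$.

For $H\succ0$, define
$$
\mathcal S(H,a):=H-\frac{Haa^\top H}{2\,a^\top Ha}\quad(a\ne0),\qquad \mathcal S(H,0):=H.
$$
This operation makes steps along $a$ cheaper. Given a damping parameter $\sigma>0$, let
$$
\mathcal T_i(H,w):=\theta_i\,\mathcal S(H,w)+\sigma I,\qquad\theta_i:=1-\frac1{2n_i}.
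$$

When the unit step fails the test (5), we correct the metric with a secant pair and solve the subproblem again. To keep this pair inside the level set, we take it at a step size $t\in(0,1]$ with
$$
(1-\gamma)|\Delta(d)|\le\chi(t)\le|\Delta(d)|,\qquad \chi(t):=\frac{f(x^k+tU_id)-f(x^k)}{t}-g^\top d. \tag{9}
$$

**Algorithm 1** (Inexact BCD with a self-correcting metric)

Given $\gamma\in(0,\frac12]$, $\sigma>0$, $p$ and $x^0$, set the anchor $\bar x=x^0$ and the stored matrices $B_i=\sigma I$. For $k=0,1,2,\dots$:

1. Draw $i=i_k$ from $p$. Set $g=\nabla_if(x^k)$ and $H=B_i$.
2. Compute $d$ satisfying (4), together with $v$.
3. If (5) fails for $\alpha=1$, find $t$ satisfying (9), put $s=td$ and $y=\nabla_if(x^k+U_is)-g$, set
$$
H\leftarrow\mathcal T_i\left(\mathcal S(H,y)+60\,\frac{yy^\top}{y^\top s},\ x_i^k-\bar x_i\right),
$$
and return to Step 2.
4. Otherwise set $x^{k+1}=x^k+U_id$ and
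$$
B_i\leftarrow\mathcal T_i\left(\mathcal S(H,H^{-1}v),\ x_i^{k+1}-\bar x_i\right).
$$

An iteration with $i_k=i$ is a *visit* to block $i$. Each execution of Step 2 is a *trial*, which is either rejected in Step 3 or accepted in Step 4. In both cases $H^+$ denotes the matrix that the trial produces. We write $H^k,d^k,v^k$ for the data of the accepted trial at iteration $k$. Algorithm 1 is an instance of the scheme in [1]: it selects a matrix $H^k$ for which the line search returns $\alpha=1$.

## 3 Convergence Analysis

We assume $\sigma\le L_i/n_i$ for all $i$. This holds for small $\sigma$ and can always be arranged by enlarging $L_i$. The analysis allows any initial matrices with $\sigma I\preceq B_i\preceq120L_iI$. We use the notation
$$
\|h\|_{(i)}^2:=c_i(h)+\sigma\|h\|^2,\qquad \ell_i:=n_i\log_2\frac{120NL_i}{\sigma},\qquad k_0:=\left\lceil2\max_i\frac{\ell_i}{p_i}\right\rceil,
$$
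and note that $\ell_i\ge6n_i$. The two radii in our bounds are
$$
R_1^2:=\sup_{x\in X}\inf_{z\in\Omega}\sum_i\frac{\min\{n_i\|x_i-z_i\|_{(i)}^2,\ L_i\|x_i-z_i\|^2\}}{p_i},\qquad R_2^2:=\sup_{x\in X}\sum_i\frac{\|x_i-x_i^0\|_{(i)}^2}{p_i}.
$$
Finally, $D_k:=F(x^k)-F(x^{k+1})$, $p_{\min}:=\min_ip_i$, and $\mathbb E_k$ is the expectation conditional on the history before $i_k$ is drawn.

We need the following form of co-coercivity [7, Theorem 2.1.5]. If a convex function $\varphi$ on $\mathbb R^m$ satisfies $|\nabla\varphi(a)-\nabla\varphi(b)|_*\le|a-b|$ for all $a,b$, for a norm $|\cdot|$ with dual $|\cdot|_*$, then
$$
(\nabla\varphi(a)-\nabla\varphi(b))^\top(a-b)\ge|\nabla\varphi(a)-\nabla\varphi(b)|_*^2. \tag{10}
$$
In particular, every pair in (7) has $y^\top s\ge\|y\|^2/L_i$, so $c_i(h)\le L_i\|h\|^2$.

### 3.1 Properties of the Metrics

Condition (4) gives $Q(d)\le0$, so every trial satisfies
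$$
\Delta(d)\le-\tfrac12\|d\|_H^2. \tag{11}
$$
We first show that a rejected trial reveals curvature that $H$ does not capture.

**Lemma 1.** *Suppose a trial with $H\succeq\sigma I$ is rejected. Then bisection finds $t$ satisfying (9) with at most $1+\log_2(L_i/(\gamma\sigma))$ further evaluations of $f$. Moreover,*
$$
F(x^k+U_is)\le F(x^k),\qquad y^\top s>0,\qquad \|y\|_{H^{-1}}^2\ge\tfrac14y^\top s.
$$

*Proof.* Write $\Delta=\Delta(d)$. Rejection means $\chi(1)>(1-\gamma)|\Delta|$, so $d\ne0$. We have
$$
\chi(t)=\int_0^1\left(\nabla_if(x^k+\tau tU_id)-g\right)^\top d\ \mathrm d\tau.
$$
Hence $\chi$ is nondecreasing, vanishes at $0$, and is Lipschitz with constant $L_i\|d\|^2/2$. By (11), this constant is at most $L_i|\Delta|/\sigma$. Either $t=1$ satisfies (9), or the solutions of (9) form an interval of length at least $\gamma\sigma/L_i$. This gives the evaluation count.

By convexity of $\psi_i$ and (9),
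$$
F(x^k+U_is)-F(x^k)\le t(\Delta+\chi(t))\le0.
$$
By convexity of $f$, (9) and (11), we have $y^\top d\ge\chi(t)\ge\frac14\|d\|_H^2>0$. Therefore
$$
\|y\|_{H^{-1}}^2\ge\frac{(y^\top d)^2}{\|d\|_H^2}\ge\tfrac14y^\top d\ge\tfrac14y^\top s.\qquad\square
$$

All iterates lie in $X$, so every pair $(s,y)$ used by the algorithm is admissible in (7).

**Lemma 2.** *The following hold for each block $i$.*

1. *All trial matrices and stored matrices satisfy $\sigma I\preceq H\preceq120L_iI$.*
2. *Any $m$ consecutive visits to the block contain at most $3m+\ell_i$ rejected trials.*
3. *For every $h\in\mathbb R^{n_i}$, a rejected trial satisfies*
$$
\|h\|_{H^+}^2\le\theta_i\|h\|_H^2+60\|h\|_{(i)}^2, \tag{12}
$$
*and an accepted trial satisfies, with $0/0=0$,*
$$
\|h\|_{H^+}^2\le\theta_i\left(\|h\|_H^2-\frac{(v^\top h)^2}{2\|v\|_{H^{-1}}^2}\right)+\|h\|_{(i)}^2. \tag{13}
$$
4. *There are random variables $\zeta_k\ge0$, determined by $i_0,\dots,i_{k-1}$ and common to all blocks, with $\mathbb E\zeta_k\le1$ for $k\ge k_0$. The matrix stored at the start of iteration $k$, and every trial matrix of that iteration if $i_k=i$, satisfy*
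$$
\|h\|_H^2\le(\zeta_k+120n_i)\|h\|_{(i)}^2\qquad\text{for all }h. \tag{14}
$$

*Proof.* For $a\ne0$,
$$
\|h\|_{\mathcal S(H,a)}^2=\|h\|_H^2-\frac{(a^\top Hh)^2}{2\|a\|_H^2}=\tfrac12\|h\|_H^2+\tfrac12\min_\tau\|h-\tau a\|_H^2. \tag{15}
$$
Thus $\frac12H\preceq\mathcal S(H,a)\preceq H$, and $\mathcal S(\cdot,a)$ preserves the order $\preceq$. The determinant formula for rank-one updates gives $\det\mathcal S(H,a)\ge\frac12\det H$ for every $a$. Since $\theta_i^{n_i}\ge\frac12$, we also have $\det\mathcal T_i(H,w)\ge\frac14\det H$.

*Part 1.* The lower bound is built into $\mathcal T_i$. Suppose $H\preceq120L_iI$. Monotonicity of $\mathcal S$ and $y^\top s\ge\|y\|^2/L_i$ give
$$
\mathcal S(H,y)+60\frac{yy^\top}{y^\top s}\preceq120L_i\left(I-\frac{yy^\top}{2\|y\|^2}\right)+60L_i\frac{yy^\top}{\|y\|^2}=120L_iI.
$$
Also $\mathcal S(H,H^{-1}v)\preceq120L_iI$. The map $\mathcal T_i$ preserves this bound because $\sigma\le60L_i/n_i$.

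*Part 2.* In a rejected trial, $\mathcal S(H,y)^{-1}\succeq H^{-1}$. By Lemma 1, adding the rank-one term multiplies the determinant by at least $1+60/4=16$. Hence
$$
\det H^+\ge\tfrac14\cdot16\cdot\tfrac12\det H=2\det H.
$$
By Part 1, every visit therefore terminates. In an accepted trial, $\det H^+\ge\frac18\det H$. If $m$ consecutive visits contain $r$ rejections, then $2^r8^{-m}\le(120L_i/\sigma)^{n_i}$, which proves the claim.

*Part 3.* Use $\mathcal T_i(H',w)\preceq\theta_iH'+\sigma I$, together with (7) for a rejected trial and (15) for an accepted one.

*Part 4.* Let $\nu_i(k)$ be the number of visits to block $i$ before iteration $k$. Iterating Part 3 and using $60/(1-\theta_i)=120n_i$, we get
$$
\|h\|_H^2\le120L_i\theta_i^{\nu_i(k)}\|h\|^2+120n_i\|h\|_{(i)}^2.
$$
So (14) holds with $\zeta_k:=\sum_j120L_j\theta_j^{\nu_j(k)}/\sigma$. For $k\ge k_0$,
$$
\mathbb E\,\theta_j^{\nu_j(k)}=\left(1-\frac{p_j}{2n_j}\right)^k\le\exp(-\ell_j/n_j)\le\frac{\sigma}{120NL_j}.\qquad\square
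$$

The factor $n_i$ in (14) is the usual price for approximating a general norm by a Euclidean one in all directions at once. We avoid it by controlling only the directions that the analysis needs. For $z\in\Omega$, split
$$
x_i^k-z_i=(x_i^0-z_i)+(x_i^k-x_i^0).
$$
The first part is unknown but fixed, and is handled by the update along $H^{-1}v$. The second part moves but is known, and is handled by the update along $x_i-\bar x_i$.

**Lemma 3.** *Fix $z\in\Omega$, put $u=x^0-z$, and define*
$$
V_t:=\frac{\left((v^t)^\top u_{i_t}\right)^2}{\|v^t\|_{(H^t)^{-1}}^2},
$$
*with $V_t=0$ if $v^t=0$. Then for $k\ge k_0$,*
$$
\mathbb E\sum_{t=k_0}^{k-1}\frac{V_t}{p_{i_t}^2}\le362\,kR_2^2.
$$

*Proof.* Fix a block $i$, and let $m$ be the number of its visits in iterations $k_0,\dots,k-1$. Apply (12) and (13) with $h=u_i$. The terms multiplied by $\theta_i$ are nonnegative, so we may replace $\theta_i$ by $1$. Telescoping over all trials of these visits and using Parts 2 and 4 of Lemma 2 gives
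$$
\frac12\sum_{k_0\le t<k:\ i_t=i}V_t\le\big[\zeta_{k_0}+120n_i+m+60(3m+\ell_i)\big]\|u_i\|_{(i)}^2.
$$
We have $\mathbb Em=p_i(k-k_0)$, and
$$
2+240n_i+120\ell_i\le161\ell_i\le81p_ik_0.
$$
Hence the expected sum of these $V_t$ is at most $362p_ik\|u_i\|_{(i)}^2$. Divide by $p_i^2$, sum over $i$, and use $z\in X$. $\square$

For the moving part, we keep a discounted record of past decreases. Set $Z_i^0=0$ and
$$
Z_i^{k+1}:=\begin{cases}\frac34Z_i^k+D_k,&i=i_k,\\ Z_i^k,&i\ne i_k.\end{cases}
$$

**Lemma 4.** *Let $w^t:=x_{i_t}^t-x_{i_t}^0$. There are random variables $P_t\ge0$ such that, for all $t$ and $k$,*
$$
\|w^t\|_{H^t}^2\le P_t+\frac3\gamma Z_{i_t}^t,\qquad \mathbb E\sum_{t=0}^{k-1}\frac{P_t}{p_{i_t}^2}\le240\,kR_2^2.
$$

*Proof.* By (15),
$$
\|w\|_{\mathcal T_i(H',w)}^2\le\tfrac12\|w\|_{H'}^2+\sigma\|w\|^2. \tag{16}
$$
Consider a visit $t$ to block $i$ that starts from the stored matrix $B$. By (16) and (7), each rejected trial satisfies
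$$
\|w^t\|_{H^+}^2\le\tfrac12\|w^t\|_H^2+30\|w^t\|_{(i)}^2.
$$
However many rejections occur, it follows that
$$
\|w^t\|_{H^t}^2\le\max\left\{\|w^t\|_B^2,\ 60\|w^t\|_{(i)}^2\right\}. \tag{17}
$$

At the first visit $w^t=0$, and we set $P_t=0$. Otherwise, let $t'$ be the previous visit to block $i$. Then $w^t=w^{t'}+d^{t'}$, and $B=\mathcal T_i(H',w^t)$ for some $H'\preceq H^{t'}$. By (16),
$$
\|w^t\|_B^2\le\tfrac12\|w^{t'}+d^{t'}\|_{H^{t'}}^2+\sigma\|w^t\|^2\le\tfrac34\|w^{t'}\|_{H^{t'}}^2+\tfrac32\|d^{t'}\|_{H^{t'}}^2+\|w^t\|_{(i)}^2.
$$
By (5) and (11), $\|d^{t'}\|_{H^{t'}}^2\le2D_{t'}/\gamma$. Combining these bounds with (17), we get
$$
\|w^t\|_{H^t}^2\le\tfrac34\|w^{t'}\|_{H^{t'}}^2+\frac3\gamma D_{t'}+60\|w^t\|_{(i)}^2.
$$
The first claim follows by induction, with $P_t:=\frac34P_{t'}+60\|w^t\|_{(i)}^2$.

Summing the geometric series within each block gives
$$
\sum_{t<k}\frac{P_t}{p_{i_t}^2}\le240\sum_{t<k}\frac{\|w^t\|_{(i_t)}^2}{p_{i_t}^2}.
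$$
The $t$th term in the last sum has conditional expectation $\sum_i\|x_i^t-x_i^0\|_{(i)}^2/p_i\le R_2^2$. $\square$

### 3.2 Convergence Rates

Lemmas 3 and 4 bound averages over iterations. The next lemma shows that such bounds suffice.

**Lemma 5.** *Let $a_0\ge\dots\ge a_k>0$ and $\lambda,A,A_t\ge0$. Suppose that*
$$
a_t\le\lambda(a_t-a_{t+1})+\sqrt{A_t(a_t-a_{t+1})}\quad(k_0\le t<k),\qquad\sum_{t=k_0}^{k-1}A_t\le kA. \tag{18}
$$
*Then $k\le2k_0+2\lambda\log(a_0/a_k)+A(1/a_k-1/a_0)$.*

*Proof.* We may assume $k>k_0$. Dividing the first inequality by $a_t$ gives
$$
1\le\lambda\log\frac{a_t}{a_{t+1}}+\sqrt{A_t\left(\frac1{a_{t+1}}-\frac1{a_t}\right)}.
$$
Summing over $t$ and applying the Cauchy–Schwarz inequality,
$$
k-k_0\le\lambda\log\frac{a_0}{a_k}+\sqrt{kA\left(\frac1{a_k}-\frac1{a_0}\right)}.
$$
The square root is at most $\frac k2+\frac A2(1/a_k-1/a_0)$. $\square$

We can now state the main theorem.

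**Theorem 1.** *Let $\delta_k:=\mathbb EF(x^k)-F^*$ for Algorithm 1. Define $\lambda$ and $A$ in either of the following ways.*

1. *If $R_1<\infty$, which holds whenever $R_0<\infty$, let*
$$
\lambda=\frac1{\omega p_{\min}},\qquad A=\frac{242R_1^2}{\omega}.
$$
2. *If $X$ is bounded and the solver is certified, let*
$$
\lambda=\frac{11}{\omega p_{\min}},\qquad A=\frac{4816R_2^2}{\omega}.
$$

*Then, whenever $\delta_k>0$,*
$$
k\le2k_0+2\lambda\log\frac{\delta_0}{\delta_k}+A\left(\frac1{\delta_k}-\frac1{\delta_0}\right). \tag{19}
$$
*Consequently, for all $k>2k_0$,*
$$
\delta_k\le\max\left\{\delta_0\exp\left(-\frac{k-2k_0}{4\lambda}\right),\ \frac{2A}{k-2k_0}\right\}.
$$
*For $\epsilon\in(0,\delta_0)$, we have $\delta_k\le\epsilon$ as soon as*
$$
k\ge2k_0+2\lambda\log\frac{\delta_0}{\epsilon}+\frac A\epsilon.
$$

*Proof.* Both consequences are immediate from (19). To prove (19), consider iteration $t$. For $z\in\Omega$, put
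$$
b_i:=\nabla_if(x^t)^\top(x_i^t-z_i)+\psi_i(x_i^t)-\psi_i(z_i).
$$
By convexity of $f$,
$$
F(x^t)-F^*\le\sum_ib_i=\mathbb E_t\left[\frac{b_{i_t}}{p_{i_t}}\right]. \tag{20}
$$
Write $i=i_t$, $H=H^t$ and $D=D_t$. Let $(v,e)$ be any certificate satisfying (8) for the accepted trial. Then
$$
D\ge-\gamma\Delta(d^t)\ge-\gamma Q(d^t)\ge\omega\left(e+\tfrac12\|v\|_{H^{-1}}^2\right).
$$
Since $b_i=-\Delta(z_i-x_i^t)$, we obtain
$$
b_i\le\frac D\omega+v^\top(x_i^t-z_i),\qquad\|v\|_{H^{-1}}\le\sqrt{\frac{2D}{\omega}}. \tag{21}
$$

*Part 1.* We use (21) with the exact certificate $(v^*,e^*)$, which the algorithm need not know. It gives
$$
b_i\le\frac D\omega+\|x_i^t-z_i\|_H\sqrt{\frac{2D}{\omega}}.
$$
By Parts 1 and 4 of Lemma 2,
$$
\|h\|_H^2\le(120+\zeta_t)\min\left\{n_i\|h\|_{(i)}^2,\ L_i\|h\|^2\right\}.
$$
Insert both bounds into (20), apply the Cauchy–Schwarz inequality, and take the infimum over $z$. This yields
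$$
F(x^t)-F^*\le\frac{\mathbb E_tD}{\omega p_{\min}}+\sqrt{\frac{2(120+\zeta_t)R_1^2}{\omega}\,\mathbb E_tD}.
$$
Now take total expectations and apply the Cauchy–Schwarz inequality again. Since $\mathbb E\zeta_t\le1$ for $t\ge k_0$, condition (18) holds with $a_t=\delta_t$ and $A_t=242R_1^2/\omega$. Lemma 5 gives (19).

*Part 2.* Fix $z\in\Omega$ and use (21) with the returned vector $v=v^t$. Write $Z=Z_i^t$. Since $x_i^t-z_i=u_i+w^t$, the definition of $V_t$ and Lemma 4 give
$$
v^\top(x_i^t-z_i)\le\|v\|_{H^{-1}}\left(\sqrt{V_t}+\sqrt{P_t}+\sqrt{3Z/\gamma}\right).
$$
Using $\gamma\ge\omega$, we deduce
$$
b_i\le\frac{D+\sqrt{6DZ}}{\omega}+\left(\sqrt{V_t}+\sqrt{P_t}\right)\sqrt{\frac{2D}{\omega}}. \tag{22}
$$

Define
$$
\Phi_t:=F(x^t)-F^*+\tfrac12\sum_jZ_j^t.
$$
Then $\Phi_0=\delta_0$, and
$$
\Gamma:=\Phi_t-\Phi_{t+1}=\frac D2+\frac Z8\ge0.
$$
In particular, $D\le2\Gamma$, $\sqrt{DZ}\le2\Gamma$ and $Z/2\le4\Gamma$. Because $6+2\sqrt6<11$ and $\omega\le1$, inequality (22) implies
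$$
b_i+\frac Z2\le\frac{11\Gamma}{\omega}+\sqrt{\frac{8(V_t+P_t)\Gamma}{\omega}}.
$$
By (20), $\Phi_t\le\mathbb E_t\big[(b_{i_t}+Z_{i_t}^t/2)/p_{i_t}\big]$. Taking total expectations and applying the Cauchy–Schwarz inequality gives the first condition in (18), with
$$
a_t=\mathbb E\Phi_t,\qquad\lambda=\frac{11}{\omega p_{\min}},\qquad A_t=\frac8\omega\,\mathbb E\left[\frac{V_t+P_t}{p_{i_t}^2}\right].
$$
By Lemmas 3 and 4,
$$
\sum_{t=k_0}^{k-1}A_t\le\frac{8(362+240)}{\omega}kR_2^2=kA.
$$
Lemma 5 gives (19) with $a_k$ in place of $\delta_k$. The right-hand side can only increase when $a_k$ is replaced by $\delta_k\le a_k$. $\square$

To compare with [1], note that $R_1^2\le\Lambda R_0^2$. So the leading term in Part 1 is at most a universal multiple of (6), whichever metrics are used in (6). If the proof of Part 1 uses only $H\preceq120L_iI$, it gives (19) with $k_0=0$ and $A=240\Lambda R_0^2/\omega$. The burn-in is therefore needed only for the improvement. When the minimizer is unique, the triangle inequality gives $R_2^2\le8R_1^2$, so the leading term in Part 2 is also at most a universal multiple of (6).

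Both the radii and the curvatures shrink with the level set. The algorithm benefits from this if the anchor is moved periodically.

**Theorem 2.** *In either case of Theorem 1, let $A(x)$ be the constant $A$ computed with $x$ in place of $x^0$, including in the definitions of $X$ and $c_i$. Suppose that, for some $\kappa>0$ and $\epsilon\ge0$,*
$$
A(x)\le\kappa\,(F(x)-F^*)\qquad\text{for all }x\in X\text{ with }F(x)-F^*>\epsilon. \tag{23}
$$
*Run Algorithm 1, resetting $\bar x$ to the current iterate every $T\ge4k_0$ iterations and keeping the matrices $B_i$. Then*
$$
\delta_{jT}\le\epsilon+\left(1+\frac{T}{4\lambda+2\kappa}\right)^{-j}\delta_0,\qquad j=0,1,2,\dots
$$

*Proof.* By Part 1 of Lemma 2, Theorem 1 applies conditionally to each period. Suppose a period starts with gap $\delta>\epsilon$ and ends with conditional expected gap $\delta'>0$. From (19), (23) and $\log r\le r-1$,
$$
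\frac T2\le(2\lambda+\kappa)\left(\frac\delta{\delta'}-1\right).
$$
So $\delta'\le\varrho\delta$, where $\varrho=(1+T/(4\lambda+2\kappa))^{-1}$. This also holds if $\delta'=0$.

Let $Y_j$ equal $F(x^{jT})-F^*$ when this exceeds $\epsilon$, and zero otherwise. Since $F(x^k)$ is nonincreasing, $\mathbb EY_{j+1}\le\varrho\,\mathbb EY_j$. Finally, $\delta_{jT}\le\epsilon+\mathbb EY_j$. $\square$

Quadratic growth, $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,\Omega)^2$, implies (23) in the first case with $\epsilon=0$ and $\kappa=484\Lambda/(\omega\mu)$. The next section shows that (23) is also useful without it.

## 4 Special Cases and a Lower Bound

We begin with three ways to estimate the directional curvature.

**Lemma 6.** *The following hold for all $h\in\mathbb R^{n_i}$.*

1. *If a norm $|\cdot|$ satisfies $|\nabla_if(x+U_is)-\nabla_if(x)|_*\le|s|$ for all $x$ and $s$, then $c_i(h)\le|h|^2$.*
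2. *If $f\in C^2$, then $c_i(h)\le\sup_{x\in X}h^\top\nabla_{ii}^2f(x)h$.*
3. *Let $f(x)=\sum_j\varphi_j(a_j^\top x)$, where $\varphi_j$ is convex and $\varphi_j'$ is $\beta_j$-Lipschitz on $a_j^\top X$. Then $c_i(h)\le\sum_j\beta_j(a_j^\top U_ih)^2$.*

*Proof.* Part 1 follows from (10), since $(y^\top h)^2\le|y|_*^2|h|^2\le(y^\top s)|h|^2$.

In the other two cases $y=Gs$ for some $G\succeq0$, so $(y^\top h)^2\le(y^\top s)\,h^\top Gh$. In Part 2, $G$ is the average of $\nabla_{ii}^2f$ over a segment in the convex set $X$. In Part 3, $G=\sum_j\beta_j'U_i^\top a_ja_j^\top U_i$, where $\beta_j'\in[0,\beta_j]$ is a difference quotient of $\varphi_j'$. $\square$

**Badly scaled blocks.** The quantity $c_i(x_i-x_i^0)$ is invariant under invertible linear changes of variables within blocks. Take a strongly convex quadratic, and rescale two coordinates of one block by $\tau$ and $1/\tau$. As $\tau\to\infty$, the constant $\Lambda R_0^2$ in (6) grows like $\tau^4$. With $\sigma$ proportional to $\tau^{-2}$, the radius $R_2$ stays bounded and $k_0=O(\log\tau)$.

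**Squared hinge loss.** This loss is used in the variable metric experiments of [1]. In Part 3 of Lemma 6 we can take $\beta_j=0$ for every data point whose margin is at least one throughout the level set. Such points do not contribute to $c_i$, although they enter the usual global Hessian bound.

**Multinomial logistic regression.** Suppose there are $q\ge2$ classes, and $x_i\in[-1,1]^q$ holds the weights of feature $i$. Let the feature values $a_{ji}$ be nonnegative, and put $\alpha_i=\sum_ja_{ji}^2$. Then
$$
\nabla_{ii}^2f=\sum_ja_{ji}^2\left(\operatorname{diag}\pi_j-\pi_j\pi_j^\top\right),
$$
where $\pi_j$ is the vector of predicted probabilities for data point $j$. Hence $c_i(h)\le\alpha_i\|h\|_\infty^2$. For $x^0=0$, this gives
$$
R_2^2\le\sum_i\frac{\alpha_i+\sigma q}{p_i}.
$$

Now let $K_i$ be any fixed matrix that dominates $\nabla_{ii}^2f$ on $\mathbb R^n$. Letting all $\pi_j$ concentrate equally on two classes $a$ and $b$ shows that
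$$
K_i\succeq\frac{\alpha_i}4(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top.
$$
Using disjoint pairs of classes, we get $\operatorname{tr}K_i\ge\frac12\lfloor q/2\rfloor\alpha_i$. The average of $h^\top K_ih$ over sign vectors $h$ equals this trace. So some point of the feasible box satisfies
$$
\sum_i\frac{\|x_i\|_{K_i}^2}{p_i}\ge\frac12\left\lfloor\frac q2\right\rfloor\sum_i\frac{\alpha_i}{p_i}.
$$
Measuring the box with any global Hessian bound thus costs a factor of order $q$, which Part 2 of Theorem 1 avoids in its leading term.

**Degenerate minimizers.** Split each block as $x_i=(x_i',x_i'')$, let all $\psi_i$ vanish, and take
$$
f(x)=\|Cx'\|^2+\sum_j\varphi(a_j^\top x''),\qquad \varphi(t)=\begin{cases}t^4,&|t|\le1,\\ 4|t|-3,&|t|>1.\end{cases}
$$
Assume that $C$ is injective and that the $a_j$ span the space of $x''$. Quadratic growth fails, and [1] gives only a sublinear rate.

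On $\{f\le\delta\}$ with $\delta\le1$, we have $\|x'\|^2=O(\delta)$ and $\|x''\|^2=O(\sqrt\delta)$, while the quartic terms have $\beta_j\le12\sqrt\delta$. By Lemma 6, $R_2^2=O(\delta+\sigma\sqrt\delta)$. Start with $f(x^0)\le1$ and take $\sigma=\sqrt\epsilon$ for small $\epsilon$. Then (23) holds with $\kappa$ independent of $\epsilon$. Theorem 2 with $T=4k_0$ gives expected accuracy $2\epsilon$ in $O(\log^2(1/\epsilon))$ iterations.

We now show that on quadratics the term $R_2^2/\epsilon$ cannot be improved by a different metric, even one chosen with full knowledge of the problem.

**Theorem 3.** *Let $F(x)=f(x)=\frac12x^\top Kx$ with $K\succ0$, and suppose $K_{ii}\succeq\sigma I$ for all $i$. For every $p$ and every $\delta_0>0$, there is a point $x^0$ with $f(x^0)=\delta_0$ and the following property. Consider any method $x^{t+1}=x^t+U_{i_t}s^t$, with $i_t$ drawn from $p$, whose steps satisfy*
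$$
f(x^{t+1})\le f(x^t)+\gamma\nabla_{i_t}f(x^t)^\top s^t.
$$
*Then $\mathbb Ef(x^k)\ge\delta_0/4$ for all $k\le\gamma R_2^2/(64\delta_0)$.*

*Proof.* Let $W$ be block diagonal with blocks $K_{ii}/p_i$. Choose $x^0$ to maximize $\|x\|_W$ over $\{f\le\delta_0\}$, and put $r=\|x^0\|_W$. By homogeneity, $f(x^0)=\delta_0$ and
$$
f(x)\ge\delta_0\|x\|_W^2/r^2\qquad\text{for all }x. \tag{24}
$$
Lemma 6 gives $\|h\|_{(i)}^2\le2\|h\|_{K_{ii}}^2$, so $R_2^2\le8r^2$.

Consider a step $s$ on block $i$, with partial gradient $g$. The decrease condition reads $g^\top s+\frac12\|s\|_{K_{ii}}^2\le\gamma g^\top s$. It implies
$$
D_t\ge-\gamma g^\top s\ge\frac\gamma2\|s\|_{K_{ii}}^2.
$$
Therefore
$$
\left|(x^0)^\top WU_is\right|\le\frac{\|x_i^0\|_{K_{ii}}}{p_i}\sqrt{\frac{2D_t}{\gamma}}.
$$
The square of the first factor has expectation $r^2$, and $\sum_tD_t\le\delta_0$. By the Cauchy–Schwarz inequality,
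$$
\mathbb E\left|(x^0)^\top W(x^k-x^0)\right|\le r\sqrt{2k\delta_0/\gamma}.
$$
For the stated values of $k$, this is at most $r^2/2$. Hence
$$
r\,\mathbb E\|x^k\|_W\ge\mathbb E\,(x^0)^\top Wx^k\ge r^2/2.
$$
Now (24) and Jensen's inequality give the result. $\square$

Theorem 3 covers every instance of the scheme in [1] with the distribution $p$. For $\epsilon=\delta_0/5$, each of them needs more than $\gamma R_2^2/(320\epsilon)$ iterations. This matches the leading term in Part 2 of Theorem 1 up to a factor depending only on $\gamma$ and $\eta$. We do not claim that the burn-in $k_0$ is optimal.

## 5 Related Work

The framework (3)–(5), and the division into an early linear phase and a sublinear phase, are due to Lee and Wright [1]. Their theorem covers every bounded sequence of metrics. Ours concerns one rule, and improves on the best guarantee their theorem gives for any such sequence. Fountoulakis and Tappenden [8] also analyze variable block metrics through eigenvalue bounds.

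Several earlier bounds use a geometry that is given in advance. For smooth problems, Nesterov [2] allows arbitrary block norms, provided that they are known and that steepest descent steps in them can be computed. Part 2 of Theorem 1 gives a bound of this type for all norms simultaneously, using only quadratic models and allowing a regularizer. Tappenden, Richtárik and Gondzio [3] use known, fixed block preconditioners. Block-coordinate Frank–Wolfe [9] has an affine-invariant rate similar in spirit to ours. It requires compact block domains, and its curvature constants are taken over those entire domains. The preprint [10] adapts gradient methods to several prescribed geometries.

Subspace Newton methods [4, 5] exploit local curvature, but require Hessians together with relative smoothness and convexity or Lipschitz continuity of the Hessian. For fixed scalar metrics, Salzo and Villa [11] obtain rates in terms of the initial distance to a solution, and accelerated methods such as [12] attain $O(1/k^2)$. These last two kinds of bounds depend polynomially on the $L_i$, and neither imply nor follow from ours.

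The ingredients of our update have a long history. Its rank-one terms are reweighted forms of the two terms of the BFGS update, and $\mathcal S$ is a space dilation in the sense of Shor [13]. Counting bad steps by a determinant goes back to Powell [14] and to Byrd and Nocedal [15], and Lemma 3 is a directional version of their trace argument. These techniques underlie the global BFGS bounds in [16, 17], which treat one smooth, strongly convex block. The estimate (14), and hence Part 1 of Theorem 1, follows the idea of ellipsoidal rounding by rank-one updates [18].

Learning a metric from rejected steps appears in [19, 20]. Kunstner et al. [19] compete with the best diagonal preconditioner on smooth, strongly convex problems, losing a factor of order $\sqrt n$. Gao et al. [21] use online learning to compete with the best fixed scaling for smooth problems with full gradients.

With several blocks, it is not enough to know that most visits to each block are good, because the bad visits may be exactly those at which the block matters. The anchor update and Lemmas 3 and 4 resolve this difficulty. We are not aware of an earlier bound like Part 2 of Theorem 1.

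## 6 Implementation of Algorithm 1

By Lemma 2, the first $k$ iterations contain at most
$$
4k+\sum_i\ell_i\le4k+\frac{k_0}{2}
$$
trials. The same bound holds for the numbers of partial gradients and of subproblem solves. Each rejected trial also needs the logarithmic number of function values given in Lemma 1. These are taken along one line, as in ordinary backtracking.

The matrices require $\sum_in_i^2$ storage. Each update costs $O(n_i^2)$ operations, apart from forming $H^{-1}v$ in Step 4, which equals $-d$ for exact or uncertified solves. The method is therefore best suited to blocks that are small relative to the cost of a partial gradient. The matrices can be ill-conditioned, which may increase the work of an iterative subproblem solver. As in [1], our bounds do not count this inner work.

Certificates are by-products of common solvers. A proximal gradient step on $Q$ produces a point $d'$ and a subgradient $\xi\in\partial\psi_i(x_i^k+d')$. Then
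$$
v=g+\xi,\qquad e=\psi_i(x_i^k)-\psi_i(x_i^k+d')+\xi^\top d'
$$
form a certificate, and (8) can be checked directly.

## 7 Conclusions

We have given a first-order rule for the metrics of inexact randomized BCD under which the complexity is governed by directional curvature on the level set. It retains the guarantee of Lee and Wright up to a universal constant and can improve on it by an unbounded factor. The sharpest bound requires a bounded level set and a certified solver, and its leading term is optimal on quadratics among all metric choices. We have not optimized the numerical constants or tested the method computationally. Whether the factor $n_i$ in $R_1$ can be removed without these two extra assumptions remains open.
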